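# Weighted Votes Have Polynomial-Size Matryoshki

Claude

*Autonomous unpublished manuscript*

### Monotone formulas and secret sharing for all weighted threshold functions

**Abstract.** We show that every weighted vote of $n$ classifiers, with arbitrary non-negative real weights, is computed exactly by a matryoshka of two-node decision trees with $O(\log n)$ nesting levels. In the language of circuit complexity, every monotone weighted threshold function has a monotone formula of logarithmic depth and polynomial size. The best earlier bounds that we know, due to Beimel and Weinreb, are depth $O(\log^2 n)$ and size $n^{O(\log n)}$. The formula can be built in deterministic polynomial time. Its core is a binary search that reweights its candidates much as boosting reweights examples. Our second contribution is a perfect secret-sharing scheme for every weighted vote, with shares of $O(n^5\log^4 n)$ bits, where the earlier bound was also $n^{O(\log n)}$.

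## 1 Introduction

Weak classifiers are usually combined in one of two ways. Adaboost [2] takes a weighted vote of all of them. Decision trees and cascades [3] let the answer of one classifier determine which is consulted next. A small tree cannot imitate a vote: in a tree for the majority of $2k+1$ classifiers, every leaf has depth greater than $k$.

Grossmann [1] proposed to strengthen trees by nesting them. His *2-matryoshka* is a tree with two nodes, each of which is again such a tree, down to the weak classifiers. Its error bound improves on that of a plain tree, but it decreases no faster than the inverse of the number of nodes, whereas the bound of Adaboost decreases exponentially. In that analysis every node holds a freshly trained classifier. We ask whether nesting is still weaker than voting when a classifier may occupy several nodes.

This is an old question in another language. A two-node tree computes an AND or an OR, so a 2-matryoshka is a monotone formula. Votes with equal weights have monotone formulas of depth $O(\log n)$, by results of Ajtai, Komlós and Szemerédi [4] and of Valiant [5]; see [6] for recent work. Small integer weights can be handled by repeating variables. Some votes, however, need integer weights of size $2^{\Omega(n\log n)}$ [7].

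If negations are allowed, large weights can be simulated by two layers of majority gates, in polynomial size [8]. Goldmann and Karpinski [9] asked for a monotone simulation, and Chen, Oliveira and Servedio [10] proved that none has both constant depth and polynomial size. The work closest to ours is that of Beimel and Weinreb [11]. They gave monotone circuits of polynomial size and, with two-input gates, of depth $O(\log^2 n)$. These unfold into formulas of size $n^{O(\log n)}$. To our knowledge, it has remained open whether polynomial size is possible.

The same gap appears in cryptography. Shamir [12] considered sharing a secret among parties of unequal weight, with shares proportional to the weights. A monotone formula yields a secret-sharing scheme of the same size [13], and the best general bound that we know for perfect schemes is the $n^{O(\log n)}$ of [11]. Shorter shares have been obtained by making computational assumptions [11] or by changing the vote slightly [14].

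Our main contribution (Section 5) is that **every weighted vote has a monotone formula of depth $O(\log n)$, and hence of polynomial size.** This already gives polynomial shares. A separate construction (Section 6) brings them down to $O(n^5\log^4 n)$ bits.

The bound $O(\log^2 n)$ can be viewed as a binary search over the digits of the weights, in which each comparison costs $O(\log n)$ bits. We spend a constant number of bits on each comparison and accept that it may mislead us. Multiplicative reweighting absorbs the mistakes caused by rounding. The remaining mistakes are overflows, and we show that a harmful overflow itself leads to a solution. Reweighting is a classical remedy for lies in a binary search [16], and Brodal and Husfeldt [17] amortized the cost of comparisons to obtain non-monotone formulas for symmetric functions.

Section 2 gives the definitions and the known tools. Section 3 reduces a vote to a search problem on small integers, and Section 4 solves that problem. Sections 5 and 6 derive the two main results, and Section 7 discusses what remains open.

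## 2 Weighted votes and matryoshki

We write $x=(x_1,\ldots,x_n)\in\{0,1\}^n$, with $n\ge2$, for the outputs of the weak classifiers. A probabilistic classifier is sampled once per input, and that value is used wherever the classifier appears. The bracket $[\![\cdot]\!]$ is 1 if its content is true and 0 otherwise.

**Definition:** A *weighted vote* is a function

$$f(x)=\Big[\!\Big[\sum_{i=1}^n w_ix_i>\theta\Big]\!\Big],\qquad w_1,\ldots,w_n\ge0. \tag{1}$$

**Definition:** A *matryoshka of level 0* is a variable $x_i$ or a constant. A *matryoshka of level $L+1$* is one of the two trees "if $g$ then $h$ else 0" and "if $g$ then 1 else $h$", where $g$ and $h$ have level $L$.

These two trees compute $g\wedge h$ and $g\vee h$. A matryoshka of level $L$ is thus a monotone formula of depth $L$ with $2^L$ leaves. Conversely, any monotone formula of depth at most $L$ can be padded to this shape, since $g=g\wedge g$.

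We use two published facts.

- **Integer weights** [18]. Every weighted vote can be written with an integer threshold and non-negative integer weights below $2^N$, where $N=O(n\log n)$.
- **Equal weights** [4]. For $1\le k\le m$, the function $[\![z_1+\cdots+z_m\ge k]\!]$ has a constant-free monotone formula of depth $O(\log m)$, which can be built in time polynomial in $m$.

### 2.1 From a dialogue to a matryoshka

We build formulas through the game of Karchmer and Wigderson [15]. Alice holds an $x$ with $f(x)=1$, and Bob holds a $y$ with $f(y)=0$. They exchange bits according to a deterministic protocol, until the messages determine an index $i$ with $x_i=1$ and $y_i=0$.

A protocol using at most $L$ bits gives a monotone formula of depth at most $L$. We recall the proof, since Section 5.2 refines it. In the tree of message sequences, put an OR where Alice speaks and an AND where Bob speaks. The resulting formula computes $f$ if its leaves are labeled so that the following holds.

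> **Labeling condition.** If $f(x)=1$ and Alice follows the protocol on $x$, she reaches a leaf that is true on $x$, whatever Bob says. If $f(y)=0$ and Bob follows the protocol on $y$, he reaches a leaf that is false on $y$, whatever Alice says.

Such labels exist. Label a leaf 0 if no input of Alice agrees with her messages. Otherwise, label it 1 if no input of Bob agrees with his. At every other leaf, each pair of agreeing inputs produces that very dialogue, so the variable output by the protocol is a valid label.

### 2.2 Searching in a sum

A *private number* is an integer-valued function $G$ of the input, specified by the messages sent so far. Alice knows $G(x)$ and Bob knows $G(y)$. We write

$$\Delta G=G(x)-G(y).$$

To *announce* $G$ means that both players send their values.

Suppose that $G=G_1+\cdots+G_m$, that $|G_i|\le K$, and that the players have announced $G$ and found $\Delta G>0$. Each player forms the $2mK$ bits $[\![G_i\ge s]\!]$, for $1\le i\le m$ and $-K<s\le K$. Exactly $G+mK$ of these bits are ones. The equal-weight formula with threshold $G(x)+mK$ is therefore true on Alice's bits and false on Bob's.

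The players walk down this formula. At an OR, Alice names a child that is true for her. At an AND, Bob names a child that is false for him. They arrive at a pair $(i,s)$ with

$$G_i(x)\ge s,\qquad G_i(y)<s. \tag{2}$$

If $\Delta G<0$, they exchange roles. Thus, whenever $\Delta G\ne0$, they find a term for which $\Delta G_i$ has the same sign as $\Delta G$, using $O(\log(2mK))$ bits. We call this a *sum search*.

## 3 Reading the weights digit by digit

A sum search applied directly to (1) would cost on the order of $N$ bits. We first replace the large sums by a sequence of small ones. Truncating the weights for this purpose is standard [8, 11].

Assume that $f$ is not constant, and divide the integer weights and threshold by $2^N$. Then $0\le w_i<1$ and $0\le\theta<n$. For every $j\ge0$, let

$$S_j(x)=\sum_{i=1}^n\lfloor2^jw_i\rfloor x_i-\lfloor2^j\theta\rfloor .$$

In particular, $S_0=-\lfloor\theta\rfloor$ is a constant in $(-n,0]$. Truncation lowers the weighted sum by less than $n$, and it changes nothing when $j=N$. Hence, for all $j$,

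$$\begin{aligned}f(x)=1&\ \Longrightarrow\ S_j(x)>-n\ \text{ and }\ S_N(x)\ge1,\\ f(y)=0&\ \Longrightarrow\ S_j(y)\le0.\end{aligned} \tag{3}$$

A window of $k$ consecutive digits defines the affine form

$$V_{j,k}=S_{j+k}-2^kS_j. \tag{4}$$

Its coefficients are the integers $\lfloor2^{j+k}w_i\rfloor-2^k\lfloor2^jw_i\rfloor$, which lie in $[0,2^k)$. Its constant term lies in $(-2^k,0]$. We use only $k=1$ and $k=\lambda$, where $\lambda=\lceil\log_2n\rceil$, so the coefficients are below $2n$.

Now clip the sums, setting $c_j=\max(-n,\min(1,S_j))$. By (3), clipping can only lower Alice's values and can only raise Bob's. Alice's numbers therefore satisfy

$$c_0=S_0,\quad c_N=1,\quad -n<c_j\le1,\quad\text{and}\quad V_{j,k}\ge c_{j+k}-2^kc_j\ \text{ if }c_j\le0. \tag{5}$$

Bob's numbers satisfy

$$c_0=S_0,\quad -n\le c_j\le0,\quad\text{and}\quad V_{j,k}\le c_{j+k}-2^kc_j\ \text{ if }c_j>-n. \tag{6}$$

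Put $p_j=\Delta c_j$. Then $p_0=0$, $p_N>0$, and $p_j>-n$ for all $j$. If $p_j\le0$, both values of $c_j$ lie in $(-n,0]$, so (5) and (6) give

$$\Delta V_{j,k}\ge p_{j+k}-2^kp_j. \tag{7}$$

**Definition:** An index $1\le j\le N$ is an *exit* if $p_j<0$, or if $p_{j-1}=0<p_j$.

At an exit of the first kind, (7) gives $\Delta V_{j,\lambda}>-n+2^\lambda\ge0$. At an exit of the second kind, it gives $\Delta V_{j-1,1}\ge p_j>0$. In both cases the players have a form with small non-negative coefficients that is larger on $x$ than on $y$. A sum search on its non-constant terms finds an $i$ with $x_i>y_i$. We have shown:

**Lemma 1.** *Once an exit is known, the game can be finished with $O(\log n)$ more bits.*

## 4 Boosting binary search

We now find an exit with $O(\log(nN))$ bits. The players act as if no $p_j$ were negative, and look for the first positive one. If they fail, they use the record of the search to find a negative one.

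### 4.1 The weight update rule

At the start of round $t=0,1,\ldots$, the players share positive integer weights $v_{t,1},\ldots,v_{t,N}$ and a pointer $r_t$. Initially $v_{0,j}=1$ and $r_0=N$. The indices $1\le j<r_t$ are called *live*, and we put

$$Z_t=\sum_{j\text{ live}}\frac1{v_{t,j}}.$$

The players also use a budget $B_t$ and a unit $u_t$, both fixed in advance:

$$B_0=8nN,\qquad u_t=\lceil B_t/8\rceil,\qquad B_{t+1}=B_t+u_t. \tag{8}$$

Thus $B_t\le8u_t$ and $B_{t+1}\le\frac54B_t$.

The players stop as soon as $B_tZ_t<1$. Otherwise, let $k_t$ be the smallest live index with $\sum_{j=1}^{k_t}1/v_{t,j}\ge Z_t/2$. Each player computes the private number

$$m_t=\sum_{j=1}^{k_t}v_{t,j}c_j$$

and sends only the residue $\lfloor m_t/u_t\rfloor\bmod18$. There are two outcomes.

- **Cut.** If the residues differ, then $\Delta m_t\ne0$. The pointer becomes $r_{t+1}=k_t$, and the weights do not change.
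- **Doubling.** If the residues agree, the weights of the indices $j\le k_t$ are doubled, and the pointer does not change.

By the choice of $k_t$, a cut gives $Z_{t+1}<\frac12Z_t$ and a doubling gives $Z_{t+1}\le\frac34Z_t$. Consequently

$$B_tZ_t\le8nN^2\,(15/16)^t.$$

The players thus stop after $T=O(\log(nN))$ rounds of ten bits each. At that point,

$$v_{T,j}>B_T\quad\text{for every live }j. \tag{9}$$

### 4.2 Bound on the weighted total

We next follow the private number

$$W_t=\sum_{j=1}^Nv_{t,j}c_j,$$

in which all indices count, live or not. It starts with $|W_0|\le nN$. A cut leaves it unchanged, and a doubling adds $m_t$ to it.

In a doubling round, let $\sigma_t$ be the common residue and let $q_t=\lfloor m_t/(18u_t)\rfloor$. The private number $q_t$ is the quotient that was not sent. For each player,

$$0\le m_t-u_t(18q_t+\sigma_t)<u_t. \tag{10}$$

In a cut round, set $q_t=\sigma_t=0$. Finally, let

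$$E_t=\sum_{s<t}u_sq_s.$$

Sum (10) over the doubling rounds before $t$, and use $\sum_{s<t}u_s=B_t-B_0$. This gives, for each player,

$$-nN\ \le\ W_t-18E_t-\sum_{s<t}u_s\sigma_s\ \le\ nN+B_t-B_0. \tag{11}$$

We now subtract Bob's relations from Alice's. Since $B_0\ge2nN$, we obtain

$$\Delta W_t\le18\,\Delta E_t+B_t\qquad(0\le t\le T), \tag{12}$$

$$|\Delta m_t-18u_t\,\Delta q_t|<u_t\qquad(\text{doubling rounds}). \tag{13}$$

Call a round with $\Delta q_t\neq0$ an *overflow*. In the absence of overflows, (12) says that $\Delta W_t$ stays within the budget.

All these numbers are small. Indeed, $|m_t|$ and $|W_t|$ are at most $2^TnN$, and $|u_tq_t|\le|m_t|+u_t$. Since $T=O(\log(nN))$, the numbers $m_t,W_t,q_t,E_t$ are at most $(nN)^{O(1)}$ in absolute value, even after multiplication by $3^T$. Each announcement and each sum search below therefore costs $O(\log(nN))$ bits.

### 4.3 Finding an exit

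The rest of the protocol refers to a bounded number of private numbers, and the players announce each one when it is first needed.

Call a non-negative integer combination $G$ of $c_1,\ldots,c_N$ a *witness* if $\Delta G<0$. A sum search on a witness finds a $j$ with $p_j<0$, which is an exit. All our witnesses will have coefficients at most $2^T$.

**First step: find a non-zero difference.** The players find an $i\le r_T$ with $p_i\ne0$. If there was no cut, they take $i=N$. Otherwise, let $t$ be the last cut. Then $k_t=r_T$ and $\Delta m_t\neq0$, so a sum search on $m_t$ provides $i$.

If $p_i<0$ or $p_{i-1}\le0$, then $i$ or $i-1$ is an exit, and the players are done. Otherwise $j=i-1$ satisfies $p_j\ge1$. Since $p_0=0$, we have $1\le j<r_T$. So $j$ is live, and (9) gives $v_{T,j}p_j>B_T$.

**Second step: check the budget.** If $\Delta W_T\le B_T$, then $W_T-v_{T,j}c_j$ is a witness, and the players are done. Otherwise (12) gives $\Delta E_T>0$.

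**Third step: exploit an overflow.** The players need not locate the first overflow. It suffices to find one that is large compared with the total of those before it. Since $E_0=0$ and $E_{t+1}-3E_t=u_tq_t-2E_t$, we have the telescoping identity

$$E_T=\sum_{t=0}^{T-1}3^{\,T-1-t}\,(u_tq_t-2E_t).$$

A sum search on this expression finds a round $t$ with

$$u_t\,\Delta q_t>2\,\Delta E_t. \tag{14}$$

There are two cases.

- Suppose $\Delta E_t<0$. A sum search on $E_t=\sum_{s<t}u_sq_s$ finds a round $s$ with $\Delta q_s\le-1$. It must be a doubling round, and (13) gives $\Delta m_s<-17u_s$. So $m_s$ is a witness.

- Suppose $\Delta E_t\ge0$. By (14), $\Delta q_t\ge1$, so $t$ is a doubling round. From (12), (14), $B_t\le8u_t$ and (13),
$$\Delta W_t\ <\ 9u_t\,\Delta q_t+8u_t\ \le\ 18u_t\,\Delta q_t-u_t\ <\ \Delta m_t.$$
So $W_t-m_t=\sum_{j>k_t}v_{t,j}c_j$ is a witness.

Every case ends at an exit. Besides the $T$ rounds, the players have used a bounded number of announcements and at most four sum searches. This proves:

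**Lemma 2.** *An exit can be found deterministically with $O(\log(nN))$ bits.*

The order on the values is essential here. Finding a position where two strings of length $N$ over $n$ symbols pass from agreement to disagreement is the fork game, which needs $\Omega(\log n\log N)$ bits [19]. We avoid that lower bound because a negative difference is also a solution.

## 5 Matryoshki for weighted votes

We now put the pieces together, first to bound the nesting level and then to construct the matryoshka efficiently.

### 5.1 Bound on the nesting level

Lemmas 1 and 2 solve the game for $f$ with $O(\log(nN))$ bits. Section 2.1 turns this protocol into a formula, and we may take $N=O(n\log n)$. We obtain our main result.

**Theorem 1.** *There is an absolute constant $C$ such that every weighted vote of $n\ge2$ variables is computed, on all inputs, by a matryoshka of level at most $C\log_2n$. That is, it has a monotone formula of depth at most $C\log_2 n$ and size at most $n^C$.*

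The depth is optimal up to the constant for every vote that depends on all its variables. The theorem has several consequences.

- **Adaboost.** Suppose classifier $i$ contributes $\alpha_{i,+}$ when $x_i=1$ and $-\alpha_{i,-}$ when $x_i=0$, as in [1, 2]. The total score is $\sum_i(\alpha_{i,+}+\alpha_{i,-})x_i-\sum_i\alpha_{i,-}$. After exchanging the two outputs of any classifier whose coefficient is negative, the decision is a weighted vote. A matryoshka with $n^{O(1)}$ nodes, holding the same $n$ classifiers, therefore makes exactly the same predictions. It inherits every bound on the training or test error of Adaboost.
- **Addition.** Whether $k$ binary numbers of $N$ bits sum to more than a given constant is a weighted vote of their bits. This function, which is the subject of [10], thus has monotone depth $O(\log(kN))$.
- **Networks of votes.** A network with $d$ layers of weighted votes, each with at most $s$ inputs, has a monotone formula of depth $O(d\log s)$. In particular, monotone threshold circuits of constant depth and polynomial size have polynomial-size monotone formulas, whatever their weights.
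- **Weighted medians.** Thresholding commutes with minimum and maximum. Removing constants and replacing AND by $\min$ and OR by $\max$ therefore gives a polynomial-size expression for any weighted median of $n$ real numbers.

### 5.2 Building the matryoshka

The labels of Section 2.1 depend on whether some input agrees with a player's messages, which may be hard to decide. We replace that test by explicit checks.

After the rounds of Section 4.1, the players announce only numbers of the types $x_i$, $c_j$, $V_{j,k}$, $m_t$, $q_t$, $E_t$ and $W_t$. Each is announced at most once, as an integer of $O(\log(nN))$ bits. Expressions such as $W_t-m_t$ are evaluated from the announced values. At the end of each sum search, the players announce the numbers occurring in the term found. As soon as the relevant values are available, each player is checked separately as follows.

1. The total that opens a sum search lies in $[-mK,mK]$, and the term that closes it satisfies that player's half of (2), with roles exchanged when $\Delta G<0$. An announced input coordinate is 0 or 1.
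2. The values of $c_j$ and $V_{j,k}$ satisfy (5) for Alice, and (6) for Bob.
3. The value of $m_t$ has the residue that the player sent in round $t$. In a cut round, $q_t=0$. In a doubling round, (10) holds.
4. The values of $W_t$ and $E_t$ satisfy (11).

The dialogue ends at the first failed check. The leaf is labeled 0 if Alice failed, and 1 if Bob failed.

A player who follows the protocol on a valid input never fails, whatever the other says. For items 2–4, this is because they were derived for one player at a time. In a sum search, the formula is true for a truthful player who announced the larger total, and false for a truthful player who announced the smaller. The opponent's moves cannot change this.

Suppose now that nobody fails. The deductions leading from (5) and (6) to Lemma 1, and those of Section 4.3, use only the checked relations and the public facts (8) and (9). They are therefore valid for the announced values, whether or not these come from actual inputs. The dialogue then ends at an index $i$ for which Alice announces 1 and Bob announces 0. We label this leaf $x_i$.

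The labeling condition holds in all cases. The tree has $(nN)^{O(1)}$ nodes, and the gate or label at each node can be computed from its message sequence in polynomial time. Hence:

**Theorem 2.** *Given non-negative integer weights below $2^N$ and an integer threshold, a matryoshka of level $O(\log(nN))$ for the vote can be built in deterministic polynomial time.*

## 6 Sharing a secret among weighted voters

In a *perfect secret-sharing scheme* for $f$, a dealer gives a random share to each of $n$ parties. A coalition with indicator vector $x$ can recover the secret if $f(x)=1$. If $f(x)=0$, the joint distribution of its shares does not depend on the secret.

Theorem 1 and [13] give such a scheme with polynomial shares, but the exponent is large. We obtain a smaller one by using an undirected graph in place of a formula.

### 6.1 A graph for a vote

We keep the notation of Section 3. For $0\le j\le N$, let

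$$D_j=\sum_{k=0}^{j-1}V_{k,1},\qquad A_j=S_0+\sum_{k=0}^{j-1}S_k.$$

The affine form $D_j$ has integer coefficients in $[0,N]$. By (4),

$$A_j=S_j-D_j,\qquad A_{j+1}=A_j+S_j. \tag{15}$$

The graph has a sink, and a vertex $(j,a)$ for each $0\le j\le N$ and each integer $a$ with $-n(j+1)<a\le0$. The source is $(0,S_0)$. Each edge is open or closed, depending on the input.

- For $j<N$ and each integer $s\in(-n,0]$, an edge joins $(j,a)$ to $(j+1,a+s)$. It is open when both $D_j\ge s-a$ and $V_{j,\lambda}>-n-2^\lambda s$.
- An edge joins each $(j,a)$ to the sink. It is open when $D_j\ge1-a$.

We claim that open edges connect the source to the sink exactly when $f=1$.

Suppose first that $f(x)=1$. By (3), there is a first $J\le N$ with $S_J\ge1$, and $S_j\in(-n,0]$ for all $j<J$. By (3), (4) and (15), the edges with $s=S_j$ along the path $(0,A_0),\ldots,(J,A_J)$ are open. So is the edge from $(J,A_J)$ to the sink.

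Suppose next that $f(y)=0$. Call $(j,a)$ *correct* if $a=A_j(y)$; the source is correct. For an open edge of the first type, put

$$\alpha=s-S_j,\qquad\beta=D_j-(s-a).$$

The first condition on the edge says that $\beta\ge0$. The second, with (3) and (4), gives

$$0\ \ge\ S_{j+\lambda}\ =\ V_{j,\lambda}+2^\lambda S_j\ >\ -n-2^\lambda\alpha.$$

Since $2^\lambda\ge n$ and $\alpha$ is an integer, $\alpha\ge0$. Moreover, by (15),

$$a-A_j=\alpha+\beta,\qquad(a+s)-A_{j+1}=2\alpha+\beta.$$

Each end of the edge is thus correct exactly when $\alpha=\beta=0$. So no open edge of the first type joins a correct vertex to an incorrect one. An open edge from a correct vertex to the sink would give $S_j=D_j+A_j\ge1$, contradicting (3). This proves the claim.

### 6.2 Bound on the share size

We apply the scheme of Benaloh and Rudich for undirected connectivity, described in [20]. Work in a finite field with more than $n\max(N,2n)$ elements. The dealer assigns 0 to the source, the secret to the sink, and independent uniform values to all other vertices. Each edge receives the difference of the values at its ends, in a fixed orientation.

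An edge has one or two conditions. If it has two, its value is split into two summands, the first of which is uniformly random. Each condition is of the form $\sum_i b_ix_i\ge k$, with integers $0\le b_i\le\max(N,2n)$. The value attached to the condition is shared by Shamir's scheme [12], in which any $k$ shares determine the value and fewer reveal nothing. Party $i$ receives $b_i$ of these shares. If the condition always holds, the value is given to everyone; if it never holds, the value is withheld. All these steps use independent randomness.

A coalition thus learns the values of the open edges. What it receives for a closed edge is independent of the vertex values. If $f=1$, it recovers the secret by summing along an open path.

If $f=0$, add any constant to the values of all vertices outside the open component of the source. This shifts the secret by that constant and leaves the value of every open edge unchanged. The distribution of the coalition's shares is therefore the same for all secrets.

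The graph has $O(n^2N^2)$ edges, and each costs a party $O(n+N)$ field elements. We conclude:

**Theorem 3.** *Every vote with non-negative integer weights below $2^N$ has a perfect linear secret-sharing scheme over any finite field with more than $n\max(N,2n)$ elements. The secret is one field element, and each share has $O(n^2N^2(n+N))$ field elements. In particular, for arbitrary non-negative real weights, one bit can be shared with shares of $O(n^5\log^4n)$ bits.*

## 7 Discussion and conclusions

Nested two-node trees can reproduce any weighted vote at polynomial cost, provided that they may reuse their classifiers. Plain trees cannot do so even for equal weights. Arbitrary weights thus raise the worst-case monotone depth of a vote by only a constant factor, and they do not prevent efficient perfect secret sharing.

Theorem 1 is a statement about what matryoshki can represent. Its constant is large, we have not tried to optimize it, and we do not propose the construction as a fast way to evaluate Adaboost.

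Three questions seem worth pursuing. The first is whether weighted votes need larger monotone formulas than the majority of the same number of variables. The second is whether the shares of Theorem 3 can be made nearly linear in $n$. The third is whether a greedy training rule in the spirit of [1], allowed to reuse classifiers, can find small matryoshki directly from the data.
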